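# A Monotonicity Proof of Convergence for Reverse Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse logistic regression estimates the ratios of the normalizing constants of several densities from Markov chain samples. Geyer (1994) proved that the estimates converge almost surely if the sampler is ergodic, the densities cannot be divided into two groups without overlap, and the sampling fractions stay away from zero. He also proved asymptotic normality when, in addition, the fractions converge and the score obeys a central limit theorem.

This paper gives a simpler proof under the same conditions. Sums of components of the score are monotone, so their signs at finitely many nonrandom points show that the estimate exists and is near the truth. The convergence proof uses no concavity, no Hessian, and no limiting likelihood. Asymptotic normality follows by a short linearization.

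One finite-sample clause of the original theorem, asserting that a maximizer exists, is false as printed and is proved here in corrected form. The method also gives convergence when the sample sizes tend to infinity at arbitrary relative rates, provided that two densities without overlap are never both positive at a sample point.

## 1 INTRODUCTION

A Markov chain sampler can be run without knowing the normalizing constant of its target, but Bayes factors, missing-data likelihoods, and free energy differences all depend on ratios of such constants. Suppose that $h_1,\ldots,h_m$, $m\ge2$, are nonnegative functions with unknown integrals $c_j=\int h_j\,d\mu\in(0,\infty)$, and that $X_{ij}$, $i=1,\ldots,n_j$, is a Monte Carlo sample from $f_j=h_j/c_j$. Reverse logistic regression (Geyer 1994) sets

$$p_j(x,\eta)=\frac{h_j(x)e^{\eta_j}}{\sum_{k=1}^m h_k(x)e^{\eta_k}} \tag{1}$$

and maximizes

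$$l_n(\eta)=\sum_{j=1}^m\sum_{i=1}^{n_j}\log p_j(X_{ij},\eta). \tag{2}$$

Up to a common additive constant, the $j$th coordinate of the maximizer estimates $\log(n_j/c_j)$.

For independent samples this is the estimator of Vardi (1985). Its asymptotics were obtained by Gill, Vardi, and Wellner (1988), using convexity and empirical processes, and reworked by Pollard (1990, Section 14). Geyer (1994, Theorems 1 and 2) treated Markov chains. His convergence proof studies the limit of the rescaled log likelihood and appeals to convex analysis for the convergence of maximizers. Doss and Tan (2014) and Roy, Tan, and Flegal (2018) extended the results to a weighted version of (2) and supplied standard errors. Li, Van Koten, Dinner, and Thiede (2023) revisited the central limit theorem, taking consistency from earlier work.

When $m=2$ there is an easier argument. The score is a monotone function of one variable, so its root lies between any two points where it has opposite signs. This device is classical (Huber 1964). Micaletto (2026), the closest work to ours, applies it to the present estimator for two distributions. For more than two, that paper assumes independent samples and turns to localization in the norm of the Hessian.

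We show that the sign argument works for every $m$. For each nonempty proper subset of the coordinates, raise those coordinates from their true values by $\varepsilon$, and check that the likelihood is decreasing in that direction. If all the checks succeed, the estimate exists and its error is at most $(m-1)\varepsilon$ (Lemma 2). That they eventually succeed follows from the law of large numbers and one integral.

The ingredients of Lemma 2 have precedents. Uniqueness by monotone comparison is familiar in paired comparisons (Ford 1957) and in demand theory (Berry, Gandhi, and Haile 2013). In the Bradley-Terry model, gaps between ordered coordinates are used to prove existence (see Yang and Ma 2026, Lemma B.1), and level sets of the error are used to prove consistency (Han, Xu, and Chen 2023). Our contribution is the reduction of both existence and convergence to finitely many signs.

## 2 REVERSE LOGISTIC REGRESSION

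We discard the points at which every $h_j$ vanishes, and we assume $h_j(X_{ij})>0$, without which (2) is not finite. The vector $n=(n_1,\ldots,n_m)$ of positive integers runs through a sequence with $|n|=n_1+\cdots+n_m\to\infty$. Write $E_j$ for expectation under $f_j$. The sampler is *ergodic* if

$$\frac1N\sum_{i=1}^{N}g(X_{ij})\xrightarrow{\text{a.s.}}E_jg(X),\qquad N\to\infty, \tag{3}$$

for each $j$ and each $g$ with $E_j|g(X)|<\infty$. This is the form in which Geyer uses irreducibility. For an irreducible chain with the right stationary distribution, (3) holds from almost every starting point, and from every starting point under Harris recurrence (Tierney 1994). The $m$ samples may depend on one another in any way.

The score is

$$\frac{\partial l_n(\eta)}{\partial\eta_r}=n_r-\sum_{j=1}^m\sum_{i=1}^{n_j}p_r(X_{ij},\eta). \tag{4}$$

All proofs are in the Appendix.

### 2.1 Identifiability

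Let $u=(1,\ldots,1)'$, and call a vector *centered* if its coordinates sum to zero. Since $l_n(\eta+tu)=l_n(\eta)$, a maximizer among centered vectors is also an unconstrained maximizer.

A *split* is an ordered pair $(K,L)$ of nonempty complementary subsets of $\{1,\ldots,m\}$. The problem is *inseparable* if for every split there are $k\in K$ and $l\in L$ with positive overlap

$$\omega_{kl}=\int\min(f_k,f_l)\,d\mu.$$

The sample is *inseparable* if for every split there are $k\in K$ and $l\in L$ such that $h_kh_l>0$ at some sample point.

These are Geyer's conditions, with overlap on a $\mu$-null set disregarded, as it is in his proof. His wording does not require $K$ and $L$ to be complementary. Read that way, his hypotheses are stronger than ours and so are also covered.

Let $u_K$ be the indicator vector of $K$, and put $n_K=\sum_{k\in K}n_k$ and $p_K=\sum_{k\in K}p_k$. By (4), the derivative of $l_n$ in the direction $u_K$ is

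$$U_K(\eta)=n_K-\sum_{j=1}^m\sum_{i=1}^{n_j}p_K(X_{ij},\eta). \tag{5}$$

It decreases when the coordinates in $K$ rise relative to the others.

**Lemma 1** *Let $(K,L)$ be a split. If $\eta_k-\zeta_k\ge\eta_l-\zeta_l$ for all $k\in K$ and $l\in L$, then $U_K(\eta)\le U_K(\zeta)$. If all the assumed inequalities are strict and the sample is inseparable, then $U_K(\eta)<U_K(\zeta)$.*

### 2.2 Convergence

The next lemma is the sign argument in $m$ dimensions. Like Lemma 1, it involves no probability.

**Lemma 2** *Let $\xi$ be centered and $\varepsilon>0$. If*

$$U_K(\xi+\varepsilon u_K)<0\qquad\text{for every split }(K,L), \tag{6}$$

*then $l_n$ has a centered maximizer, and every centered maximizer $\eta$ satisfies $\max_j|\eta_j-\xi_j|\le(m-1)\varepsilon$.*

Let $\hat\eta_n$ be the centered maximizer when there is exactly one, and zero otherwise. The quantity to be estimated and its estimate are

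$$\psi_{0,j}=-\log c_j+\frac1m\sum_{k=1}^m\log c_k,\qquad
\hat\psi_{n,j}=\hat\eta_{n,j}-\log\frac{n_j}{|n|}+\frac1m\sum_{k=1}^m\log\frac{n_k}{|n|}.$$

Thus $\hat\psi_n-\psi_0=\hat\eta_n-\xi_n$, where

$$\xi_{n,j}=\log\frac{n_j}{|n|c_j}-\frac1m\sum_{k=1}^m\log\frac{n_k}{|n|c_k}. \tag{7}$$

We apply Lemma 2 at $\xi_n$, which need not converge.

**Theorem 1** *(a) If the sample is inseparable, then $l_n$ has at most one centered maximizer. In that case it has one if and only if, for every split $(K,L)$, some $h_k$ with $k\in K$ is positive at some sample point $X_{il}$ with $l\in L$.*

*(b) Suppose that the problem is inseparable, the sampler is ergodic, and $\liminf n_j/|n|>0$ for each $j$. Then, with probability one, the sample is inseparable and $l_n$ has exactly one centered maximizer for all large $|n|$, and $\hat\psi_n\to\psi_0$.*

Part (b) is Geyer's convergence theorem. Part (a) replaces the first sentence of his Theorem 1, which asserts both existence and uniqueness for every inseparable sample. Existence can fail, as Section 4 shows. The correct criterion, given in (a), is the strong connectivity condition of Vardi (1985). It holds automatically when all the $h_j$ are positive on the same set.

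### 2.3 Asymptotic Normality

Suppose now that $n_j/|n|\to\nu_j>0$ for each $j$, which covers both of Geyer's sampling schemes. Then $\xi_n$ has a limit $\eta_0$. Writing $p$ for the column vector with entries (1), define

$$J(x,\eta)=\operatorname{diag}(p)-pp',\qquad B=\sum_{j=1}^m\nu_jE_jJ(X,\eta_0),\qquad Q=\frac1m uu'.$$

**Theorem 2** *Suppose that the problem is inseparable, the sampler is ergodic, $n_j/|n|\to\nu_j>0$ for each $j$, and*

$$Z_n=|n|^{-1/2}\,\nabla l_n(\eta_0)\xrightarrow{\mathcal D}N(0,A). \tag{8}$$

*Then*

$$-|n|^{-1}\nabla^2l_n(\hat\eta_n)\xrightarrow{\text{a.s.}}B \tag{9}$$

*and*

$$\sqrt{|n|}\,(\hat\eta_n-\eta_0)\xrightarrow{\mathcal D}N(0,B^+AB^+), \tag{10}$$

*where the Moore-Penrose inverse $B^+$ equals $(B+Q)^{-1}-Q$.*

This is Geyer's Theorem 2, in which (8) is likewise a hypothesis.

## 3 UNBALANCED SAMPLES

Each inequality in (6) can be checked on its own scale. This allows some samples to be negligible in size compared with others, a case that Theorem 1(b) excludes. The following extension is not used in proving Theorems 1 and 2.

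**Theorem 3** *Suppose that the problem is inseparable, the sampler is ergodic, and $\min_jn_j\to\infty$. Suppose also that whenever $\omega_{kl}=0$, the product $h_kh_l$ almost surely vanishes at every sample point. Then the conclusions of Theorem 1(b) hold.*

The last hypothesis only prevents visits to certain $\mu$-null sets. It holds if every pair of densities overlaps, or if every $X_{ij}$ has a density with respect to $\mu$, as it does for counting measure on a countable space.

## 4 EXAMPLE

Take counting measure on three states, with $h_1=(1,1,0)$ and $h_2=(0,1,1)$. This belongs to a family studied by Micaletto (2026, Theorem 7). Let $b_j$ be the number of visits of the $j$th chain to the middle state. With $d=\eta_1-\eta_2$,

$$l_n(\eta)=b_1\log\frac{e^d}{1+e^d}+b_2\log\frac1{1+e^d}.$$

When both counts are positive, the maximum is at $\hat d=\log(b_1/b_2)$. At $\xi=0$ the conditions (6) read $b_1<e^\varepsilon b_2$ and $b_2<e^\varepsilon b_1$. They say exactly that both counts are positive and $|\hat d|<\varepsilon$.

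When $b_1>0$ and $b_2=0$, the sample is inseparable, because both densities are positive at the middle state. But $l_n$ is strictly increasing in $d$ and has no maximizer. Hence the existence criterion in Theorem 1(a) cannot be omitted.

## 5 DISCUSSION

The simplification lies mainly in the convergence theorem. Geyer's proof shows that a limiting log likelihood is finite, differentiates it twice under the integral sign, and finds the null spaces of its Hessian and the sample Hessian. It then quotes theorems on the convergence of concave functions and their maximizers, and passes to subsequences to handle the sampling fractions. A proof by localization can avoid the limiting likelihood. It still needs a lower bound on the sample information, control of that matrix near the true value, and concavity to pass from a local maximum to a global one.

The proof of Theorem 1 given here has none of these steps. It uses the monotonicity of $\alpha/(\alpha+\beta)$, the existence of a maximum on a compact set, the law of large numbers for the bounded functions $p_j$, and the integral (12). Inseparability enters directly as defined, one split at a time.

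For Theorem 2 the gain is smaller. The argument is the usual linearization, as in Geyer's paper, arranged to avoid a Taylor remainder and a separate lemma on random linear systems. Geyer's two further theorems concern the reweighting of mixtures and are not treated here. Li et al. (2023) correct the asymptotic variance given there.

## APPENDIX: PROOFS

**Proof of Lemma 1.** Adding a multiple of $u$ to $\eta$ does not change (5), so we may assume $\eta_k\ge\zeta_k$ on $K$ and $\eta_l\le\zeta_l$ on $L$. Now $p_K=\alpha/(\alpha+\beta)$, where $\alpha=\sum_{k\in K}h_ke^{\eta_k}$ and $\beta=\sum_{l\in L}h_le^{\eta_l}$. In passing from $\zeta$ to $\eta$, $\alpha$ does not decrease and $\beta$ does not increase, so $p_K$ does not decrease.

In the strict case we may assume $\eta_k>\zeta_k$ on $K$. Then $p_K$ strictly increases wherever $\alpha\beta>0$, and an inseparable sample contains such a point. ∎

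**Proof of Lemma 2.** Sort the coordinates of $\eta-\xi$, and call the $m-1$ differences between neighbors the *gaps* of $\eta$. Let $C$ be the set of centered $\eta$ whose gaps are all at most $\varepsilon$. For $\eta\in C$ the coordinates of $\eta-\xi$ sum to zero and have range at most $(m-1)\varepsilon$, so none exceeds $(m-1)\varepsilon$ in absolute value. Thus $C$ is closed, bounded, and contains $\xi$, and $l_n$ has a maximum on $C$.

Suppose $\eta$ has a gap larger than $\varepsilon$, and let $K$ be the set of indices above that gap. Move $\eta$ in the direction $-u_K$ until the gap equals $\varepsilon$. The other gaps do not change. Throughout the move, Lemma 1 gives

$$U_K(\eta)\le U_K(\xi+\varepsilon u_K)<0,$$

so $l_n$ strictly increases. After at most $m-1$ such moves and a recentering, we are in $C$. Hence every centered point outside $C$ has smaller likelihood than some point of $C$, which proves both assertions. ∎

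**Proof of Theorem 1.** (a) Suppose $\eta$ and $\zeta$ are distinct centered maximizers. Then $\eta-\zeta$ is not constant, so the set $K$ of indices at which it is largest defines a split. Lemma 1 gives $U_K(\eta)<U_K(\zeta)$, although both are zero. This proves uniqueness.

As $t\to\infty$, $p_K(x,\eta+tu_K)$ tends to one if some $h_k(x)$, $k\in K$, is positive, and is zero otherwise. So $U_K(\eta+tu_K)\to-N_K$, where $N_K$ counts the sample points $X_{il}$, $l\in L$, at which some such $h_k$ is positive. If every $N_K$ is positive, Lemma 2 applies with $\xi=0$ and large $\varepsilon$. If some $N_K$ is zero, then by Lemma 1 $U_K(\eta+tu_K)$ decreases strictly to zero. Hence $U_K$ is positive everywhere and there is no maximizer.

(b) Let $g(x,\eta)$ be bounded, and Lipschitz in $\eta$ with a constant not depending on $x$. Each $p_r$ is such a function, since its partial derivatives lie in $[-1,1]$. With probability one, (3) holds for $g(\cdot,\eta)$ at all rational $\eta$ simultaneously. Any bounded set is covered by finitely many arbitrarily small balls with rational centers. Therefore, with probability one,

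$$\frac1{|n|}\sum_{j=1}^m\sum_{i=1}^{n_j}\bigl[g(X_{ij},\eta)-E_jg(X,\eta)\bigr]\to0\quad\text{uniformly on bounded sets of }\eta. \tag{11}$$

Fix a sample path on which (11) holds for $p_1,\ldots,p_m$. Fix $\varepsilon>0$ and a split, and put

$$\zeta_n=\xi_n+\varepsilon u_K,\qquad F=\sum_{k\in K}n_kf_k,\qquad G=\sum_{l\in L}n_lf_l.$$

By (7), $p_K(\cdot,\zeta_n)=e^\varepsilon F/(e^\varepsilon F+G)$. Replacing each term of (5) at $\zeta_n$ by its expectation under $f_j$ gives

$$
\begin{aligned}
\bar U_K&=\int\Bigl[F-(F+G)\frac{e^\varepsilon F}{e^\varepsilon F+G}\Bigr]d\mu
=-(e^\varepsilon-1)\int\frac{FG}{e^\varepsilon F+G}\,d\mu\\
&\le-\frac{e^\varepsilon-1}{e^\varepsilon+1}\int\min(F,G)\,d\mu
\le-\frac{e^\varepsilon-1}{e^\varepsilon+1}\min(n_k,n_l)\,\omega_{kl}
\end{aligned}\tag{12}
$$

for all $k\in K$ and $l\in L$. Choosing a pair with $\omega_{kl}>0$ shows that $\limsup\bar U_K/|n|<0$.

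The sequence $\zeta_n$ is bounded, so (11) gives $U_K(\zeta_n)=\bar U_K+o(|n|)$, which is eventually negative. There are finitely many splits, so eventually (6) holds with $\xi=\xi_n$. The sample is then inseparable, because a split that separates it has $U_K\equiv0$. By Lemma 2 and part (a), there is exactly one centered maximizer, and

$$\max_j|\hat\psi_{n,j}-\psi_{0,j}|=\max_j|\hat\eta_{n,j}-\xi_{n,j}|\le(m-1)\varepsilon.$$

Since $\varepsilon$ was arbitrary, $\hat\psi_n\to\psi_0$. ∎

**Proof of Theorem 2.** By Theorem 1, $\hat\eta_n\to\eta_0$ almost surely. Differentiating (4) shows that $-|n|^{-1}\nabla^2l_n(\eta)$ is the average of $J(X_{ij},\eta)$ over the pooled sample. The entries of $J$ are bounded and Lipschitz in $\eta$, uniformly in $x$. By (11), this average therefore tends almost surely to $B$, uniformly on the segment from $\eta_0$ to $\hat\eta_n$. This proves (9), and shows that its mean $B_n$ along the segment also tends to $B$. Eventually $\nabla l_n(\hat\eta_n)=0$, and integrating along the segment gives

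$$B_n\sqrt{|n|}\,(\hat\eta_n-\eta_0)=Z_n. \tag{13}$$

Next, $Bu=0$, and for any vector $v$,

$$v'Bv=\sum_{r<s}(v_r-v_s)^2\sum_{j=1}^m\nu_jE_j\bigl[p_r(X,\eta_0)p_s(X,\eta_0)\bigr].$$

If $v$ is not constant, let $K$ be the set of indices at which it is largest. Inseparability gives $k\in K$ and $l\notin K$ with $\omega_{kl}>0$, and this pair contributes a positive term. So the null space of the symmetric matrix $B$ is spanned by $u$. Since $Q$ is the orthogonal projection onto that space, $B+Q$ is invertible with inverse $B^++Q$.

Finally, $Q(\hat\eta_n-\eta_0)=0$ by centering, and $QZ_n=0$ by (4). Thus, almost surely for large $|n|$, (13) gives

$$\sqrt{|n|}\,(\hat\eta_n-\eta_0)=\bigl[(B_n+Q)^{-1}-Q\bigr]Z_n.$$

The matrix in brackets tends almost surely to $B^+$, and (10) follows from (8) and Slutsky's theorem. ∎

**Proof of Theorem 3.** Fix a rational $\varepsilon>0$ and a split. As in the proof of Theorem 1, it suffices to show that almost surely $U_K(\zeta_n)<0$ eventually. For $r\ne s$ put

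$$D_{rs}=\sum_{i=1}^{n_r}\bigl[p_s(X_{ir},\zeta_n)-E_rp_s(X,\zeta_n)\bigr].$$

Because $p_K+p_L=1$,

$$U_K(\zeta_n)-\bar U_K=\sum_{k\in K}\sum_{l\in L}(D_{kl}-D_{lk}).$$

Pairs with $\omega_{kl}=0$ contribute nothing, by hypothesis. For each remaining pair, and there is at least one, (12) bounds $-\bar U_K$ below by a fixed positive multiple of $\min(n_k,n_l)$. So it is enough to prove that $D_{rs}=o(\min(n_r,n_s))$ almost surely.

On $\{f_r>0\}$ define

$$w=1+\frac{f_s}{f_r},\qquad g_n=\frac{n_r\,p_s(\cdot,\zeta_n)}{\min(n_r,n_s)\,w}.$$

The bounds $p_s\le1$ and $p_s\le e^\varepsilon n_sf_s/(n_rf_r)$ give $0\le g_n\le e^\varepsilon$. Let $\rho_n$ put mass $w(X_{ir})/n_r$ at each $X_{ir}$, $i\le n_r$, and let $d\rho=wf_r\,d\mu$, which has total mass at most 2.

Given a rational $\gamma>0$, partition $\{f_r>0\}$ into countably many measurable cells $S$, on each of which every $f_j$ either vanishes or varies by a factor of at most $e^\gamma$. On a cell, $g_n$ either vanishes or varies by a factor of at most $e^{4\gamma}$, so its oscillation is at most $4\gamma e^\varepsilon$. Hence

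$$\frac{|D_{rs}|}{\min(n_r,n_s)}=\Bigl|\int g_n\,d\rho_n-\int g_n\,d\rho\Bigr|\le e^\varepsilon\sum_S|\rho_n(S)-\rho(S)|+8\gamma e^\varepsilon.$$

By (3), almost surely $\rho_n(S)\to\rho(S)$ for every cell, and the total mass of $\rho_n$ tends to that of $\rho$. The sum therefore tends to zero, by Scheffé's lemma. Letting $\gamma\downarrow0$ completes the proof. ∎
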